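# Sharp Tail Conditions for Local Polynomial Quasi-Likelihood Without Concavity

Claude

*Autonomous unpublished manuscript*

The limit theory of Fan, Heckman and Wand for local polynomial quasi-likelihood assumes a concave criterion. We determine how far this assumption can be relaxed for the unrestricted global maximizer. We work at interior points of a smooth model with $d$ covariates and uniformly integrable squared responses, using the kernel $(1-|u|^2)_+^\kappa$ or its product version. For every link and variance function, concavity can be replaced by a bound on the tail $T(t)$ of the deviance of one observation. A local line in one covariate needs only $T(t)\to0$. For $d\ge2$, a local linear fit needs $T(t)=O\{(\log t)^{-2(d-1)}\}$ with the product kernel and $T(t)=O(t^{-(d-1)/(d+\kappa)})$ with the spherical kernel. Fits of higher degree need $T(t)=o(1/t)$. None of these bounds can be weakened if all variance functions are allowed: under any weaker bound the estimator fails in a model with constant mean, log link and correctly specified variance. We also find the sharp bounds under higher moments, and the critical tail index for uniform consistency when the bandwidth is a suitable power of the sample size.

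KEY WORDS: Cap covering; deviance; global maximizer; inconsistency; kernel shape; local likelihood; non-canonical link.

## 1. INTRODUCTION

Fan, Heckman and Wand (1992), hereafter FHW, estimate a regression function by maximizing a kernel weighted quasi-likelihood (Wedderburn 1974) over polynomials on the scale of a link function. Their limit theorems require strict concavity in the linear predictor. This holds for canonical links. It fails for the normal and inverse Gaussian variance functions with the log link, and for many other common pairs.

The expected quasi-likelihood is largest at the true mean whatever the link, so concavity may look like a convenience of proof. A small example shows that more is involved. Take one covariate, the log link, the variance function $\mu^3$ and a constant mean $\mu\ge1$. For inverse Gaussian responses, fits of every degree obey the FHW limit law. For gamma responses with the same mean and variance, the local linear fit still obeys it, but the local quadratic and cubic fits do not.

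In this article we find the weakest bound on the tail of the deviance that secures the limit law for all links and variance functions. The answer depends on the degree, the dimension and the shape of the kernel.

Earlier treatments avoid the global question in several ways. Extensions such as Fan, Wu and Feng (2009) retain concavity. Kristensen and Lee (2019), the closest work known to us, allow non-concave criteria and dependent data, but then confine the fitted polynomial to a fixed compact set. Parametric theory for general links typically concerns a suitable root of the score equation (Fahrmeir and Kaufmann 1985). Arguments following Wald (1949) handle non-compact parameter sets through an integrable envelope, which here means an integrable deviance. All of our pointwise conditions allow the deviance to have infinite mean.

Our proofs borrow two ideas. One is the representation of a Bregman loss as a mixture of threshold losses (Schervish 1989; Ehm, Gneiting, Jordan and Krüger 2016). The other is the economical covering of a convex body's boundary region by caps (Bárány and Larman 1988).

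Section 2 sets out notation. Section 3 gives the results at a point and Section 4 treats the whole curve. Section 5 discusses their scope. Proofs are in the Appendix.

## 2. QUASI-LIKELIHOOD FUNCTIONS AND THE DEVIANCE

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ has density $f$. Write $\mu(\cdot)$ and $\sigma^2(\cdot)$ for the conditional mean and variance of $Y$. The link $g$ and the working variance function $V$ are defined on an open interval $I$, and $\eta=g\circ\mu$. The quasi-likelihood satisfies $\partial Q(w,y)/\partial w=(y-w)/V(w)$. We do not assume that $\sigma^2=V\circ\mu$.

For $\kappa\ge0$, the *spherical* kernel is the density proportional to $(1-|u|^2)^\kappa$ on the open unit ball. The *product* kernel is proportional to $\prod_j(1-u_j^2)^\kappa$ on $(-1,1)^d$. The values $\kappa=0,1,2$ give the uniform, Epanechnikov and biweight kernels. Let $K$ be either kernel and $S$ the corresponding ball or cube.

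Fix an interior point $x$ and a bandwidth $h$, and put
$$\mu_0=\mu(x),\qquad N=nh^d,\qquad U_i=(X_i-x)/h,\qquad K_i=K(U_i).$$
Let $z(u)$ list the monomials of degree at most $p$, where $p\ge1$, and let $P_\beta=\beta^Tz$. The estimator $\hat\beta$ maximizes
$$L(\beta)=\sum_{U_i\in S}K_i\{Q(g^{-1}(P_\beta(U_i)),Y_i)-Q(\mu_0,Y_i)\}$$
over all $\beta$ for which the sum is defined, and $\hat\mu(x)=g^{-1}(P_{\hat\beta}(0))$.

Write the Taylor expansion of $\eta(x+hu)$ as $P_{\beta^*}(u)+h^{p+1}\eta_{p+1}(u)+o(h^{p+1})$. Let $\Gamma=\int zz^TK$ and $\Delta=\int zz^TK^2$. We call the fit *regular* if, with probability tending to one, a unique maximizer exists, and
$$\sqrt N\Big[\hat\beta-\beta^*-h^{p+1}\Big\{\Gamma^{-1}\!\int z\,\eta_{p+1}K+o(1)\Big\}\Big]\to_D \mathrm{Normal}\Big(0,\ \frac{\sigma^2(x)g'(\mu_0)^2}{f(x)}\Gamma^{-1}\Delta\Gamma^{-1}\Big).\tag{2.1}$$
To leading order, this is the interior limit law of Theorems 1a and 3 of FHW.

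Half the deviance of a response $y$, and the associated tail, are
$$D(y)=\int_{\mu_0}^y\frac{y-s}{V(s)}\,ds\in[0,\infty],\qquad T(t)=\sup_{x'\in\mathcal N}\Pr\{D(Y)>t\mid X=x'\},$$
where $\mathcal N$ is a fixed compact neighborhood of $x$. Finally, define
$$\kappa'=\begin{cases}\kappa,&p=1,\ \text{product kernel},\\ 2\kappa/(d+1),&p=1,\ \text{spherical kernel},\\ 0,&p\ge2.\end{cases}$$

## 3. ESTIMATION AT A POINT

### 3.1 Sufficient Conditions

Conditions (1)–(4) of the Appendix ask for smoothness, the usual bandwidth limits, and uniform integrability of $|Y|^r$ for a given $r\ge2$. They impose no relation between $g$ and $V$. Put
$$\alpha_*=\frac{r(d-1)}{r(d+1)-2+2\kappa(r-1)}.$$
*Condition (T)* is the requirement on $T(t)$, as $t\to\infty$, in the relevant row below.

| Fit | Kernel | Condition (T) | Case $r=2$ |
|---|---|---|---|
| $p=1,\ d=1$ | either | $o(1)$ | $o(1)$ |
| $p=1,\ d\ge2$ | product | $O\{(\log t)^{-r(d-1)/(r-1)}\}$ | $O\{(\log t)^{-2(d-1)}\}$ |
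| $p=1,\ d\ge2$ | spherical | $O(t^{-\alpha_*})$ | $O(t^{-(d-1)/(d+\kappa)})$ |
| $p\ge2,\ d\ge1$ | either | $o(1/t)$ | $o(1/t)$ |

**Theorem 1.** Under Conditions (1)–(4) and (T), the fit is regular.

*Remark 1.* A local line in one covariate needs essentially nothing beyond a finite deviance. With two covariates and $r=2$, the product Epanechnikov kernel needs a tail of order $(\log t)^{-2}$, while the spherical one needs $t^{-1/3}$.

*Remark 2.* Suppose that the responses follow the natural exponential family with variance function $V$ and mean range $I$. Let $D_w$ be defined like $D$, with $w$ in place of $\mu_0$. When the mean is $w$, Chernoff's bound gives $\Pr\{D_w(Y)>t\}\le2e^{-t}$. For $w$ in a compact subset of $I$, we have $|D(y)-D_w(y)|\le C(1+|y|)$, and $Y$ has uniformly exponential tails. Hence $T$ decays exponentially and (T) holds for every link and degree.

*Example 1.* Let $g=\log$ and $V(w)=w^3$. Let $Y$ be independent of $X$ and gamma distributed with mean $\mu_0$ and variance $\mu_0^3$. Then $D(y)=(y-\mu_0)^2/(2\mu_0^2y)$ and $T(t)\asymp t^{-1/\mu_0}$. By Theorem 1 the univariate local line is always regular, and fits with $p\ge2$ are regular if $\mu_0<1$.

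The latter are not regular if $\mu_0\ge1$. Letting $\lambda\to\infty$ in the polynomial $\log Y_i+\lambda|u-U_i|^2$ gives
$$\sup L\ge\max_iK_iD(Y_i)-\mu_0^{-1}\sum_iK_i.$$
The right side exceeds $N$ with probability bounded away from zero. But a consistent $\hat\beta$ would have $L(\hat\beta)=o_P(N)$.

### 3.2 Sharpness

**Theorem 2.** Fix $p$, $d$, $r$ and the kernel. Let the bandwidths satisfy Condition (4), with $N_{n+1}/N_n$ bounded. Let $\psi$ be a positive nonincreasing function that violates (T). Then there is a model satisfying Conditions (1)–(3), with $T=O(\psi)$, in which the fit is not regular. It has a uniform design, a constant mean, the log link and an infinitely differentiable $V$ with $\sigma^2=V\circ\mu$. More precisely:

(a) If $p=d=1$, then $\liminf_n\Pr(\sup L=\infty)\ge1/2$.

(b) Otherwise a maximizer always exists and $\mu(x)\ge3$, but
$$\limsup_{n\to\infty}\Pr\{\text{every maximizer has }\hat\mu(x)\le1\}>0.$$
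For $p=1$ this upper limit equals one.

Thus a tail bound $T=O(\psi)$ guarantees regularity for all links and variance functions if and only if $\psi$ satisfies (T).

*Remark 3.* A linear function can separate a single design point from the others only at a vertex of their convex hull. There are about $(\log N)^{d-1}$ vertices in a cube and $N^{(d-1)/(d+1)}$ in a ball (Bárány and Larman 1988). For $\kappa=0$, these exponents are the limits of ours as $r\to\infty$, and are smaller than ours for every finite $r$. The reason is that a response of size $k$ can outweigh about $k$ neighbors. The observations that decide the matter therefore lie inside the hull.

## 4. ESTIMATION OF THE WHOLE CURVE

As $x$ moves, observations pass through the edge of the window, and even the univariate local line becomes vulnerable. Let $\mathcal X$ be a closed cube. In this section $\mathcal N$ is a compact neighborhood of $\mathcal X$, and $D$ is defined using the mean at the center of $\mathcal X$.

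**Theorem 3.** Suppose that $N\asymp n^\gamma$ with $1/r<\gamma<1$, and put
$$\alpha_u=\{\gamma+\kappa'(\gamma-1/r)\}^{-1}.$$

(a) Assume Conditions (1)–(3) and $T(t)=O(t^{-\alpha})$ for some $\alpha>\alpha_u$. With probability tending to one, a maximizer exists for every $x\in\mathcal X$. For any choice of maximizers, $\sup_{\mathcal X}|\hat\mu-\mu|\to0$ in probability.

(b) For each $0<\alpha<\alpha_u$ there is a model of the kind described in Theorem 2, with $T(t)=O(t^{-\alpha})$, in which maximizers always exist and, however they are chosen, $\limsup_n\Pr(\sup_{\mathcal X}|\hat\mu-\mu|\ge1)>0$.

*Remark 4.* For $p=d=1$, $r=2$ and $h\asymp n^{-1/5}$, the critical index is $5/4$ for the uniform kernel, $10/11$ for the Epanechnikov kernel and $5/7$ for the biweight kernel.

## 5. DISCUSSION

Under our conditions, concavity is unnecessary for a true exponential family likelihood. For a quasi-likelihood, correct specification of the first two moments does not by itself make the global maximizer consistent. Condition (T) favors linear fits over higher degrees, and product kernels over spherical ones.

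Sharpness here refers to the worst case over variance functions. A particular pair $(g,V)$, such as a concave one, may need less. The variance functions in Theorems 2(b) and 3(b) oscillate strongly, and failure is shown along a subsequence. We have not treated boundary points, kernels of unbounded support, or the case $\alpha=\alpha_u$ of Theorem 3.

## APPENDIX: PROOFS OF THEOREMS

**Conditions.**

(1) On $I$, $V$ is positive and continuously differentiable, and $g$ is twice continuously differentiable with $g'>0$. The response lies in the closure of $I$.

(2) On $\mathcal N$, $f$ and $\sigma^2$ are continuous and positive, $\mu$ takes values in $I$, and $\eta$ has $p+1$ continuous derivatives.

(3) $\sup_{x'\in\mathcal N}E(|Y|^r1\{|Y|>\lambda\}\mid X=x')\to0$ as $\lambda\to\infty$.

(4) $h\to0$ and $N\to\infty$.

Below, $c$ and $C$ are positive constants, $|A|$ is Lebesgue measure and $D_i=D(Y_i)$. "With high probability" means with probability tending to one.

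Let $\mathcal A$ be the class of sets $\{u\in S:P_\beta(u)>0\}$. It is a Vapnik–Chervonenkis (VC) class containing the empty set. For independent, identically distributed pairs $(U_i,Z_i)$ and $m\ge2$,
$$E\sup_{A\in\mathcal A}\Big|\sum_i\{Z_i1_A(U_i)-EZ_i1_A(U_i)\}\Big|^m\le C\{(nEZ_1^2)^{m/2}+nE|Z_1|^m\}.\tag{A.1}$$
Indeed, Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the left side by $CE(\sum Z_i^2)^{m/2}$, and Rosenthal's inequality does the rest.

Put $H(s,A)=\sum_{U_i\in A}K_i(Y_i-s)$. Since $Q(w,y)-Q(\mu_0,y)=\int_{\mu_0}^w(y-s)\,ds/V(s)$,
$$L(\beta)=\int_{s>\mu_0}H(s,\{P_\beta>g(s)\})\frac{ds}{V(s)}-\int_{s<\mu_0}H(s,\{P_\beta<g(s)\})\frac{ds}{V(s)}.\tag{A.2}$$
Here $s$ ranges over $I$, and level sets are taken within $S$. By (A.1) and continuity, uniformly in $A\in\mathcal A$ and bounded $s$,
$$H(s,A)=Nf(x)\{\mu(x)-s\}\int_AK+o_P(N).\tag{A.3}$$

Let $R(s)=\max_AH(s,A)$ for $s>\mu_0$, and $R(s)=\max_A\{-H(s,A)\}$ for $s<\mu_0$. Then $R\ge0$. Fix $b'<\mu_0<b$ in $I$ and set
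$$G=\int_{s>b}\frac{R(s)}{V(s)}\,ds,\qquad G'=\int_{s<b'}\frac{R(s)}{V(s)}\,ds.$$
Reversing the sign of the response exchanges $G$ and $G'$, so we only give bounds for $G$. Call $A\in\mathcal A$ *high* if $H(b,A)>0$. Any set with $H(s,A)>0$ for some $s\ge b$ is high.

**Lemma 1.** If $G+G'=o_P(N)$, the fit is regular.

*Proof.* Let $\beta^0$ represent the constant polynomial $\eta(x)$, so that $L(\beta^0)=0$. Over unit vectors $v$, $\int(v^Tz)^2K$ is bounded below and $\sup_S|v^Tz|$ is bounded above. Hence, given $\varepsilon>0$, there is a small $\delta>0$ with the following property. If $|\beta-\beta^0|\ge\varepsilon$, one of the sets $\{P_\beta>\eta(x)+\delta\}$ and $\{P_\beta<\eta(x)-\delta\}$ has $K$-integral at least $c$.

In the first case, (A.3) shows that the levels with $\delta/2\le g(s)-\eta(x)\le\delta$ contribute at most $-c_\varepsilon N+o_P(N)$ to (A.2). The second case is symmetric. At all other levels use the bound $R(s)$, which is $o_P(N)$ uniformly on $[b',b]$. This gives
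$$\sup_{|\beta-\beta^0|\ge\varepsilon}L(\beta)\le-c_\varepsilon N+o_P(N)+G+G'.\tag{A.4}$$
So with high probability maximizers exist and all lie within $\varepsilon$ of $\beta^0$.

The rest is the standard local argument. The derivatives $q_l(t,y)=\partial^lQ(g^{-1}(t),y)/\partial t^l$, $l=1,2$, are affine in $y$ with continuous coefficients. Let $\rho=\{g'(\mu_0)^2V(\mu_0)\}^{-1}$. On the $\varepsilon$-ball about $\beta^0$, the matrices $N^{-1}\nabla^2L$ and $N^{-1}\nabla^2EL$ are within $\omega(\varepsilon)+o_P(1)$ of $-\rho f(x)\Gamma$, where $\omega(0+)=0$. For small $\varepsilon$ both criteria are therefore strongly concave there, and $\hat\beta$ is unique with high probability.

Since $q_1(g(w),w)=0$, Taylor expansion gives
$$N^{-1}\nabla EL(\beta^*)=\rho f(x)h^{p+1}\int z\,\eta_{p+1}K+o(h^{p+1}).$$
Hence $EL$ has a stationary point $\beta_n=\beta^*+h^{p+1}\{\Gamma^{-1}\int z\,\eta_{p+1}K+o(1)\}$. The vector $N^{-1/2}\nabla L(\beta_n)$ is a sum of independent centered terms, with covariance tending to $f(x)\sigma^2(x)\{g'(\mu_0)V(\mu_0)\}^{-2}\Delta$. Condition (3) gives Lindeberg's condition. Expanding $\nabla L(\hat\beta)=0$ about $\beta_n$ yields (2.1). ∎

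**Lemma 2.** There is $\theta_0>0$ such that, with high probability, every high set has measure at most $N^{-\theta_0}$. If $T(t)=o(1/t)$, then $G=o_P(N)$.

*Proof.* For large $n$, $EH(b,A)\le-cN\int_AK$. By (A.1), $\int_AK=O_P(N^{-1/2})$ uniformly over high sets. Outside a boundary layer of measure $C\delta$ we have $K\ge c\delta^{d\kappa}$, so $\int_AK\ge c|A|^{1+d\kappa}$. This proves the first claim.

Among observations with $U_i\in S$ and $Y_i>b$, let group $0$ consist of those with $D_i<2$, and group $j\ge1$ of those with $2^j\le D_i<2^{j+1}$. Let $\nu_j$ be the largest number of members of group $j$ in a set $A\in\mathcal A$ with $|A|\le N^{-\theta_0}$. By (A.1),
$$E\nu_j\le CN^{1-\theta_0}2^{-j}+C(N2^{-j})^{1/2}.$$
Let $\bar y_j$ be the largest response in group $j$, if that group is nonempty. With high probability, $R(s)\le C\sum_j\nu_j(\bar y_j-s)_+$ for all $s>b$, and hence $G\le C\sum_j2^j\nu_j$.

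Since $NT(\varepsilon N)\to0$, the groups with $2^j>\varepsilon N$ are empty with high probability. The sum over the remaining groups has expectation at most $CN^{1-\theta_0}\log N+C\varepsilon^{1/2}N$. As $\varepsilon$ is arbitrary, $G=o_P(N)$. ∎

In the next two lemmas $p=1$. For $k\ge1$ put
$$M(k)=k(\log N)^{d-1}\ \ \text{(product)},\qquad M(k)=N(k/N)^{2/(d+1)}\ \ \text{(spherical)}.$$

**Lemma 3.** There is a countable family of *cells* $B\subseteq S$ such that:

(i) $\sup_BK\le C|B|^{\kappa'}$.

(ii) Every nonempty $A\in\mathcal A$ lies in a cell $B$ with $\int_AK\ge c|B|^{1+\kappa'}$. We then say that $B$ *fits* $A$.

(iii) At most $CM(k)/k$ cells have $k\le N|B|<2k$. The union $W(k)$ of the cells with $N|B|<k$ satisfies $N|W(k)|\le CM(k)$.

*Proof.* For the cube, use coordinates $v_j=(1\pm u_j)/2$ based at a vertex where the affine function defining $A$ is largest. Then $A=\{v\in(0,1)^d:\sum c_jv_j<1\}$ with all $c_j\ge0$. Let $r_j=\min(1,1/c_j)$ and choose integers $l_j$ with $2^{-l_j-1}<r_j\le2^{-l_j}$. Then
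$$\prod_j\Big(\frac{r_j}{4d},\frac{r_j}{2d}\Big)\subseteq A\subseteq\prod_j(0,2^{-l_j}).$$
Take the outer boxes, at all vertices, as cells. With $l=\sum l_j$, we have $K\le C2^{-l\kappa}$ on the outer box and $K\ge c2^{-l\kappa}$ on the inner one. For each $l$ there are at most $C(l+1)^{d-1}$ cells, each of measure $\asymp2^{-l}$. This gives (i)–(iii).

For the ball, $A=\{u\in S:e^Tu>1-\tau\}$ with $|e|=1$. If $\tau>1/8$, use the cell $S$. Otherwise $2^{-l-1}<\tau\le2^{-l}$ for some $l\ge3$. Take a $2^{-l/2}$-net of the unit sphere with at most $C2^{l(d-1)/2}$ points, and let $e'$ be its point nearest to $e$. For $u\in A$ we have $|u-e|^2<2\tau$, so
$$e'^Tu\ge1-\tau-\tfrac12|e'-e|^2-|e'-e|\sqrt{2\tau}>1-3\cdot2^{-l}.$$
Take the caps $\{e'^Tu>1-3\cdot2^{-l}\}$ as cells. They have measure $\asymp2^{-l(d+1)/2}$ and lie within $3\cdot2^{-l}$ of the sphere. Also $A$ contains the points $(1-t)e+w$ with $\tau/2<t<\tau$, $w\perp e$ and $|w|^2<\tau/4$, where $1-|u|^2\ge\tau/4$. Again (i)–(iii) follow. ∎

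**Lemma 4.** There is a bounded function $e(k)\downarrow0$ such that, for all large $n$ and all $k\ge1$,
$$\Pr\{\text{some high set is not contained in }W(k)\}\le e(k)M(k)k^{-r}.$$

*Proof.* Fix a cell $B$, let $k_B=N|B|$, and put
$$Z_i=|B|^{-\kappa'}K_i(Y_i-b)1\{U_i\in B,\ |Y_i|\le k_B\}.$$
The following estimates hold as $k_B\to\infty$, uniformly in $B$ and large $n$. By Condition (3), the probability that some $U_i\in B$ has $|Y_i|>k_B$ is $o(k_B^{1-r})$. Also $nEZ_1^2\le Ck_B$ and $nE|Z_1|^{2r}=o(k_B^{1+r})$. If $B$ fits $A$, then $\sum Z_i1_A(U_i)$ has mean at most $-ck_B$.

By (A.1) with $m=2r$ and Markov's inequality, $B$ fits a high set with probability $o(k_B^{1-r})$. Sum this over the cells with $2^jk\le k_B<2^{j+1}k$, $j\ge0$. Lemma 3(iii) and the fact that $M(k)/k$ is nonincreasing give the result. ∎

For $d\ge2$, let $k_*$ solve $M(k)=k^r$. Thus
$$k_*=(\log N)^{(d-1)/(r-1)}\ \ \text{(product)},\qquad k_*=N^{(d-1)/\{r(d+1)-2\}}\ \ \text{(spherical)}.$$
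Let $\psi_*$ be the function inside the order symbol in (T). Substitution shows that
$$\psi_*(t_*)\asymp k_*^{-r},\qquad\text{where }t_*=N(N/k_*)^{\kappa'}.\tag{A.5}$$

**Proof of Theorem 1.** For $p\ge2$, combine Lemmas 1 and 2. Let $p=1$. If all high sets lie in $W(k)$, then $G\le C(k/N)^{\kappa'}\sum_{U_i\in W(k)}D_i$. Put $\bar T(t)=t^{-1}\int_0^tT$. Markov's inequality for $\sum_{U_i\in W(k)}\min(D_i,t)$, together with Lemma 4, gives
$$\Pr(G>\varepsilon N)\le e(k)M(k)k^{-r}+CM(k)\,\bar T\{c\varepsilon N(N/k)^{\kappa'}\}.$$

If $d=1$, then $M(k)=k$ and $\bar T\to0$. Let $n\to\infty$ and then $k\to\infty$.

If $d\ge2$, then $\bar T=O(\psi_*)$, because $\psi_*$ is a power of a logarithm or a power with exponent $\alpha_*<1$. Take $k=\theta k_*$ with $\theta\in(0,1)$ fixed. The first term tends to zero, since $k\to\infty$ and $M(k)k^{-r}$ is constant. By (A.5) the second is at most $C_\varepsilon\theta^{2/(d+1)}$. Let $\theta\to0$.

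In both cases $G=o_P(N)$, and Lemma 1 applies. ∎

**Lemma 5.** Let $I=(0,\infty)$, $g=\log$ and all $Y_i>0$. Suppose that, for $y>0$, $Q(0+,y)$ is finite and $Q(w,y)\to-\infty$ as $w\to\infty$. Then $L$ attains its supremum.

*Proof.* Each term of $L$ is bounded above. Along a maximizing sequence the values $P_\beta(U_i)$ are therefore bounded above. Pass to a subsequence on which they have finite limits for $i$ in some set $J$ and tend to $-\infty$ otherwise.

Evaluation at $(U_i)_{i\in J}$ is a linear map between finite-dimensional spaces. So, after adding polynomials that tend to zero, we may suppose that these values equal their limits. For $i\notin J$, we have $Q(w,Y_i)>Q(0+,Y_i)$ once $w<Y_i$. Hence late members of the sequence have $L$ at least equal to its limit. ∎

Let $\mathcal Q$ be the compact set of polynomials $P_\beta$ with $|\beta|=1$ that are nonnegative on $S$.

**Lemma 6.** Let $p\ge2$. There are $m\ge1$ and a compact set $\mathcal Z\subset S^m$ of positive measure with the following property. For each $(u_1,\dots,u_m)\in\mathcal Z$, some $q\in\mathcal Q$ vanishes at all the $u_i$, and every such $q$ has $q(0)>0$.

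*Proof.* Let $\mathcal Z_m$ be the set of $m$-tuples at which some $q\in\mathcal Q$ vanishes. Let $\mathcal Z_m^0$ be the subset for which $q$ can also be made to vanish at $0$. Both are relatively closed. If $m$ is at least the length of $z$, almost every $m$-tuple admits no nonzero vanishing polynomial of degree at most $p$. So there is a least $m\ge1$ with $|\mathcal Z_m^0|=0$. It suffices to show that $|\mathcal Z_m|>0$, and then to choose $\mathcal Z$ inside $\mathcal Z_m\setminus\mathcal Z_m^0$.

If $m=1$, use $q\propto|u-u_1|^2$. Otherwise $\mathcal Z_{m-1}^0\cap(\varrho^{-2}S)^{m-1}$ has positive measure for some $\varrho>1$. Take a tuple in this set and a corresponding $q$. For all $a$ in a small fixed ball about $0$, the polynomial $q\{(u-a)/\varrho\}$ is nonnegative on $S$. It vanishes at $a,\ a+\varrho u_1,\dots,a+\varrho u_{m-1}$, all of which lie in $S$. Fubini's theorem gives $|\mathcal Z_m|>0$. ∎

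**Proof of Theorem 2.** Let $X$ be uniform on a cube containing $\mathcal N$, let $Y$ be independent of $X$, and take $I=(0,\infty)$ and $g=\log$.

For (a), $\psi$ is bounded away from zero, so $T=O(\psi)$ automatically. Let $V(w)=w^3$, and let $Y$ equal $0$ or $2$ with equal probability. With probability tending to $1/2$, the rightmost response in the window is $0$. Take a line that is negative at that design point and positive at the others in the window, and multiply it by $\lambda\to\infty$. Since $Q(w,y)=1/w-y/(2w^2)$, we get $L\to\infty$.

We prove (b) in five steps.

*Step 1: the model.* Let $Y$ equal $y_0=5$ with probability $\pi_0=1/2$, equal $y_j$ with probability $\pi_j$ for $j\ge1$, and equal $1$ otherwise. Let $\phi$ be an infinitely differentiable density supported in $[0,1]$. Put
$$\frac1{V_0(s)}=\frac{25}{(1+s)^2}+\sum_{j\ge1}a_j\phi(s-s_j),\qquad s_j=y_{j-1},\quad a_j=\frac{t_j}{2y_j},\quad \bar a_j=25+\sum_{1\le l<j}a_l.$$
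At stage $j$ we choose a number $\Lambda$ and then a sample size $n=n_j$. These determine $(y,\pi,t)=(y_j,\pi_j,t_j)$ as follows.

- If $p\ge2$, then $\Lambda$ is a large constant, the same at every stage, and $y=N^{1/(2r)}$, $\pi=1/N$, $t=\Lambda N$.
- If $p=1$, take $\Lambda\ge\max(2^{j+2},js_j\bar a_j)$. Let $k$ solve $k^r=\Lambda^{-r-2}M(k)$, so that $k/k_*$ depends only on $\Lambda$. Put $K_*=(k/N)^{\kappa'}$, $y=\Lambda k$, $\pi=\Lambda/M(k)$ and $t=\Lambda N/K_*$. Then $\pi y^r=1/\Lambda$.

For fixed $\Lambda$, as $n\to\infty$, we have $y\to\infty$, $y/t\to0$ and $\pi=O\{\psi_*(t)\}$. The last relation follows from (A.5) if $p=1$, and holds with $\psi_*(t)=1/t$ if $p\ge2$.

By hypothesis, $\limsup\psi/\psi_*$ is infinite if $p=1$ and positive if $p\ge2$. This remains true along the available values of $t$, because $\psi$ is nonincreasing and consecutive values of $t$ have bounded ratio. So there are arbitrarily large $n$ with $\pi\le C_0\psi(t)$, where $C_0$ does not depend on $j$.

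Starting from $n_0=t_0=1$, choose $n_j>n_{j-1}$ among these so large that
$$y_j\ge5js_j,\quad t_j>t_{j-1},\quad y_j\bar a_j\le t_j/2,\quad \pi_jy_j^r\le2^{-j-2},\quad \pi_j\le\min(\pi_{j-1}/2,\,2^{-j}/n_{j-1}).$$
We also require $\log N$ to exceed $s_j$, $\bar a_j$ and the constants $C(\Lambda)$ of Step 4.

Then $EY^r<\infty$, $3\le\mu_0\le4$ and $\operatorname{var}Y\ge1\ge V_0(\mu_0)$. Let $V$ be the multiple of $V_0$ with $V(\mu_0)=\operatorname{var}Y$. Since $V\ge V_0$, we have $D(y_j)\le y_j(\bar a_j+a_j)\le t_j$. For large $j$ and $t_{j-1}\le t<t_j$, it follows that $T(t)\le2\pi_j\le2C_0\psi(t)$. Lemma 5 shows that maximizers exist.

Rescaling $V$ does not move the maximizers, so we compute $L$ with $V_0$. Take $b=5$, and let $j\to\infty$ with $n=n_j$. With high probability no response exceeds $y_j$. Call an observation *large* if its response equals $y_j$. The other responses are then at most $s_j$.

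*Step 2: only the $j$th term can give a substantial gain.* Write $A_s=\{P_\beta>\log s\}$ and
$$L_j(\beta)=a_j\int\phi(s-s_j)H(s,A_s)\,ds.$$
In (A.2), the later terms of $1/V_0$ contribute nothing positive. The earlier terms have total mass $\bar a_j\le\log N$. Moreover $R(s)\le\max_A|H(\mu_0,A)|=O_P(\sqrt N)$ by (A.1). Hence, uniformly in $\beta$,
$$L(\beta)\le L_j(\beta)+o_P(N).\tag{A.6}$$

*Step 3: $p\ge2$.* The number of large observations in the window has a nondegenerate Poisson limit. So, with probability bounded away from zero, there are exactly $m$ of them and their positions form a tuple in $\mathcal Z$. Work on this event. Their weights are at least a constant $K_0>0$. Let $\bar K$ be the sum of these weights.

Choose $q\in\mathcal Q$ vanishing at their positions. Almost surely it is positive at all other design points in the window. Letting $\lambda\to\infty$ in $\log(s_j+1)-\lambda q$ gives
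$$\sup L\ge a_j(y-s_j-1)\bar K-25\sum K_iY_i.$$
With high probability the last term is at most $125f(x)N$. If the constant $\Lambda$ is large enough, (A.6) shows that every maximizer has $L_j\ge(t/2)(\bar K-K_0/2)$.

Always $a_jH(s,A_s)\le(t/2)\bar K$ on $[s_j,s_j+1]$. The bound improves to $(t/2)(\bar K-K_0)$ unless $A_s$ is high and contains all $m$ large observations. So both of these properties hold on a set of levels of $\phi$-probability at least $1/2$, and hence of Lebesgue measure at least $c$.

*Step 4: $p=1$.* There is a set $\Omega\subset S$ with $N|\Omega|\asymp M(k)$ such that each $u\in\Omega$ has $K(u)\asymp K_*$ and admits an affine function $\ell$ with
$$\ell(u)\ge\tfrac12,\qquad \sup_S\ell\le1,\qquad N\int_{\ell>0}K\le CkK_*.$$
For the ball, let $\tau=(k/N)^{2/(d+1)}$, $\Omega=\{\tau\le1-|u|\le2\tau\}$ and $\ell(u')=(u^Tu'/|u|-1+4\tau)/(4\tau)$. For the cube, in the coordinates of Lemma 3, let $\Omega=\{v\in(0,\frac12)^d:k\le N\prod v_i\le2k\}$ and $\ell(v')=1-\sum v_i'/(2dv_i)$.

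The expected number of large observations in $\Omega$ is of order $\Lambda\to\infty$, so with high probability there is one. Take its function $\ell$ and the polynomial $\log s_j+2\ell\log2$. Its fitted means are at most $4s_j$, and at least $2s_j$ at the chosen observation. They exceed $s_j$ only where $\ell>0$.

Given the observations with responses above $s_j$, the total weight of the others in $\{\ell>0\}$ has mean at most $CkK_*=CK_*y/\Lambda$. So, except with probability $Cs_j/\Lambda\le C/j$, we have $H(s,A_s)\ge cK_*y$ throughout $[s_j,s_j+1]$. Thus $L_j\ge c\Lambda N$. With high probability the other terms of $1/V_0$ cost at most $Cs_j\bar a_jN\le C\Lambda N/j$. By (A.6), every maximizer therefore has
$$L_j\ge c\Lambda N=2c\,a_jK_*y.$$

Lemma 4 does not involve $V$. It shows that, with high probability, all high sets lie in $W(k_*)$. On that set $K\le C(\Lambda)K_*$, and the expected number of large observations is at most $C(\Lambda)$. By Markov's inequality, after enlarging $C(\Lambda)$, we have $R(s_j)\le C(\Lambda)K_*y$ except with probability $1/\Lambda+o(1)$. Comparing the two bounds, for every maximizer $A_s$ is high on a subset of $[s_j,s_j+1]$ of measure at least $c/C(\Lambda)\ge c/\log N$.

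*Step 5: the intercept diverges.* In both cases there are levels $s'<s''$ in $[s_j,s_j+1]$, with $s''-s'\ge c/\log N$, at which the maximizer's level sets are high. Hence $A_{s''}$ is nonempty, while $|A_{s'}|\le N^{-\theta_0}$ by Lemma 2.

On $S$, $P_{\hat\beta}$ has Lipschitz constant at most $C|\hat\beta|$. So $A_{s'}$ contains all points of $S$ within $c/(|\hat\beta|\log^2N)$ of a point of $A_{s''}$. It follows that
$$|\hat\beta|\ge cN^{\theta_0/d}/\log^2N.$$

Consider any sequence of such samples and maximizers, with $j\to\infty$. Since $P_{\hat\beta}\le\log(s_j+1)$ outside $A_{s'}$, every limit point $q$ of $-P_{\hat\beta}/|\hat\beta|$ belongs to $\mathcal Q$. If $p=1$, then $q(0)>0$, because a nonzero affine function that is nonnegative on $S$ is positive there. If $p\ge2$, then $P_{\hat\beta}>0$ at the large observations. So $q$ vanishes at a tuple of the compact set $\mathcal Z$, and again $q(0)>0$.

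Therefore $P_{\hat\beta}(0)\to-\infty$ uniformly on the events considered, which proves (b). ∎

**Proof of Theorem 3.** We use the following consequence of Proposition 2.1 of Giné and Guillou (2001). Suppose that functions $F$ of one observation form a VC subgraph class of bounded index, with $|F|\le\bar F$ and $nEF^2\le v^2$. Then
$$E\sup_F\Big|\sum_i\{F(X_i,Y_i)-EF\}\Big|\le C(\bar F+v)\log n.\tag{A.7}$$
The functions $(K1_A)\{(X-x)/h\}$, indexed by $x$ and $A$, form such a class, since they are monotone transforms of semialgebraic functions of bounded complexity. So do their products with a fixed function of $Y$.

(a) Choose $b'$ and $b$ so that $\mu(\mathcal N)\subset(b',b)$. Let $\bar y=n^{1/r}$ and $\bar t=n^{1/\alpha}\log n$. With high probability, $|Y_i|\le\bar y$ and $D_i\le\bar t$ whenever $X_i\in\mathcal N$. We truncate at these values, which changes the conditional means of $Y$ by $O(\bar y^{1-r})$.

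Since $(\bar y+\sqrt N)\log n=o(N)$, (A.7) shows that (A.3), and hence (A.4), hold uniformly in $x$. It remains to show that $\sup_xG=o_P(N)$. Let $m_\lambda=\sup_{x'}E[D1\{\lambda<D\le\bar t\}\mid X=x']$. By (A.7),
$$\sup_x\sum_{U_i\in S}D_i1\{D_i>\lambda\}\le CNm_\lambda+O_P[\{\bar t+(Nm_\lambda\bar t)^{1/2}\}\log n].\tag{A.8}$$

Suppose that $\kappa'=0$, so that $\alpha>1/\gamma>1$. Then the right side of (A.8) is at most $C\lambda^{1-\alpha}N+o_P(N)$. By the uniform form of (A.3), every high set has total kernel weight $o_P(N)$. As in Lemma 2, observations with $D_i\le\lambda$ then contribute at most $\lambda\,o_P(N)$ to $G$. Let $\lambda\to\infty$.

Suppose that $\kappa'>0$. We have $m_0\le C(1+\bar t^{1-\alpha})\log n$ and $N\bar t^{-\alpha}\le1$, so the right side of (A.8) with $\lambda=0$ is $O_P\{(N+\bar t)\log^2n\}$.

Fix a small $\delta>0$. For each of the $O(\log n)$ dyadic values $k$ between $\bar yn^\delta$ and $CN$, apply (A.7) to all $x$ and all sets fitted by cells with $k\le N|B|<2k$. After division by $(k/N)^{\kappa'}$, the sums $H(b,A)$ have mean at most $-ck$. Their maximal deviation has expectation $O\{(\bar y+\sqrt k)\log n\}$. By Markov's inequality, with high probability none of these sets is high.

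Thus every observation in a high set has $K_i\le C(\bar yn^\delta/N)^{\kappa'}$, and
$$\sup_xG=O_P\{(\bar yn^\delta/N)^{\kappa'}(N+\bar t)\log^2n\}.$$
This is $o_P(N)$ for small $\delta$, because $\gamma>1/r$ and $\alpha>\alpha_u$.

(b) Repeat Step 1 of the previous proof, taking for every $p$
$$\Lambda\ge\max(2^{j+2},js_j\bar a_j),\quad k=n^{1/r}/\Lambda^2,\quad y=\Lambda k,\quad\pi=1/n,\quad K_*=(k/N)^{\kappa'},\quad t=\Lambda N/K_*.$$
Then $\pi y^r=\Lambda^{-r}$ and $y/t\to0$. For fixed $\Lambda$ we have $t\asymp n^{1/\alpha_u}$, so $\pi\le t^{-\alpha}$ for large $n$. Hence $T(t)=O(t^{-\alpha})$.

In this model $f$ and $\mu$ are constant. The truncation argument in (a) therefore gives (A.3) with error $O_P(N^{1-c})$, uniformly in $x$. Consequently (A.6) and the first claim of Lemma 2, with a smaller $\theta_0$, hold uniformly in $x$.

With probability bounded away from zero, the sample has exactly one large observation and its covariate $X_*$ lies in the concentric cube of half the side of $\mathcal X$.

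If $p\ge2$, take $x=X_*$. Step 3, applied to this one observation with $q\propto|u|^2$, shows that every maximizer has $\hat\mu(x)>s_j\ge5$.

If $p=1$, fix $u\in\Omega$ and take $x=X_*-hu$. Step 4 applies conditionally on $X_*$, and the bound $R(s_j)\le CK_*y$ is now immediate. Step 5 gives $\hat\mu(x)\le1$.

Since $3\le\mu\le4$, the error is at least one in either case. ∎
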